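# Quasi-random copula sampling in high dimensions: a separation between Archimedean and elliptical models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quasi-random copula sample is obtained by transforming a point set of small star discrepancy $D$. We ask when the copula discrepancy of the result is at most $KD^\alpha$ for all point sets, with an exponent $\alpha$ independent of the dimension $d$. For Clayton, Gumbel, Frank, Joe and Ali–Mikhail–Haq copulas with positive dependence, a new variant of the Marshall–Olkin algorithm attains any prescribed $\alpha<1$ with $O(d)$ inputs and $K$ independent of $d$. No transformation attains $\alpha=1$ for these copulas. For an arbitrary completely monotone generator, every $\alpha<1$ is attained with $K$ polynomial in $d$. In contrast, for the Gauss copulas of all but a vanishing fraction of correlation matrices, no measurable transformation attains any fixed $\alpha>0$ with both $K$ and the number of inputs polynomial in $d$. With high probability, the same holds for Gauss and $t$ factor copulas with random loadings and about $d^{1/3}$ factors. These negative results follow from lower bounds on the Walsh coefficients of marginal events that hold for every transformation.

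## 1 Introduction

Prices and risk measures in a copula model are computed from expectations $\mathbb E[\Psi(\mathbf U)]$, where $\mathbf U$ follows a $d$-dimensional copula $C$. To apply a quasi-Monte Carlo (QMC) method, one chooses a *sampler*, that is, a map $\phi$ carrying the uniform distribution on $[0,1)^k$ to $C$. One then averages $\Psi$ over the image of a low-discrepancy point set $P_n$. By Aistleitner and Dick (2015), the error is at most the Hardy–Krause variation of $\Psi$ times the copula discrepancy $D_C^*(\phi(P_n))$. One would therefore like an inequality

$$D_C^*(\phi(P_n))\le K\,D^*(P_n)^\alpha\qquad\text{for all point sets }P_n, \tag{1}$$

with $\alpha$ close to one and $K$ moderate.

The classical result of this kind is due to Hlawka and Mück (1972). It concerns the conditional distribution method (CDM), requires a Lipschitz condition, and has exponent $1/d$. Cambou, Hofert and Lemieux (2017) studied the CDM alongside stochastic representations such as the algorithm of Marshall and Olkin (1988) for Archimedean copulas. They raised the problem of choosing $\phi$ so that low discrepancy is preserved, and asked how fast the Walsh coefficients of $\Psi\circ\phi$ decay. They also noted that the Marshall–Olkin algorithm has no available counterpart for $t$ copulas.

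We study both questions with explicit dependence on $d$, allowing all measurable samplers. The two main classes of copulas turn out to behave in opposite ways.

- **Archimedean copulas.** For the five classical families with positive dependence and any $\alpha<1$, we construct a sampler with $k=O(d)$ that satisfies (1) with $K$ independent of $d$ (Corollary 1). The Marshall–Olkin algorithm itself has exponent exactly $1/2$ for Clayton and Gumbel copulas, and exponent one is impossible for all five families. For an arbitrary completely monotone generator, every $\alpha<1$ is attained with $k=d+1$ and $K$ polynomial in $d$.
- **Elliptical copulas.** For the Gauss copula of a uniformly distributed correlation matrix, with probability tending to one, every sampler satisfying (1) has
$$K\ge c\,d^{-2}\exp\Bigl(\frac{c_\alpha\sqrt d}{\log d\,\log(4k)}\Bigr),$$
where $c_\alpha>0$ depends only on $\alpha$. Similar bounds hold for Gauss and $t$ factor copulas with many factors and random loadings. For certain singular Gauss copulas, no sampler has an exponent of larger order than $1/d$, whatever $K$ and $k$ are (Theorem 3).

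The positive result comes from writing the frailty as a sum of variables supported on sparse sets. The negative result comes from the fact that a high-dimensional normal vector must move when a few digits of the input are resampled, however it was generated.

Several lines of earlier work are related. Point sets of nearly optimal discrepancy exist for every measure (Aistleitner and Dick 2014; Aistleitner, Bilyk and Nikolov 2018), with recent progress on the logarithmic factors by Ullrich (2026) and Maga (2026). These sets are built for the measure and do not yield (1). Cui, Dick and Pillichshammer (2023) treat mixtures of product distributions, with bounds that depend on the number of components. Basu and Owen (2016) and Li, Kang and Hickernell (2020) analyze the effect of given transformations, and Hofert, Prasad and Zhu (2021) and Liu (2024) learn transformations numerically.

On the negative side, Wang and Sloan (2011) show that no linear construction of a normal vector is best for all integrands. Hoyt and Owen (2020) show that, under the usual linear construction, a half-space can have mean dimension of order $\sqrt d$. We are not aware of earlier dimension-free bounds (1) with $\alpha$ near one for Clayton or Gumbel copulas, nor of lower bounds for Gauss copulas that cover all samplers.

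Section 2 fixes the notation. Section 3 treats Archimedean copulas, Section 4 treats elliptical copulas, and Section 5 concludes. The longer proofs are in the appendix.

## 2 Quasi-random numbers and samplers

### 2.1 Discrepancy

Let $\lambda$ denote Lebesgue measure. For a probability measure $\nu$ on $[0,1)^k$, put
$$D^*(\nu)=\sup_{\mathbf z}|\nu([\mathbf 0,\mathbf z))-\lambda([\mathbf 0,\mathbf z))|.$$
We identify a point set with its empirical measure. The copula discrepancy $D_C^*$ is defined in the same way, with $C(\mathbf z)$ in place of the volume. Throughout, $d\ge2$, and $c,c_0,c_1,\dots$ denote positive constants whose values may change between occurrences.

**Definition 1 (Samplers).** A *sampler* for $C$ with $k$ inputs is a Borel map $\phi:[0,1)^k\to[0,1]^d$ such that $\phi(\mathbf W)\sim C$ for $\mathbf W\sim\mathrm U[0,1)^k$. For $\alpha\in(0,1]$ and $K\ge1$, it is an *$(\alpha,K)$-sampler* if (1) holds for every finite point set.

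Applying (1) to larger and larger independent samples from $\nu$ shows that an $(\alpha,K)$-sampler satisfies

$$|\nu(A)-\lambda(A)|\le K D^*(\nu)^\alpha,\qquad A=\phi^{-1}([\mathbf 0,\mathbf z)), \tag{2}$$

for every probability measure $\nu$ and every $\mathbf z$.

### 2.2 Randomized quasi-Monte Carlo

For $h=\sum_{l\ge1}h_l2^{l-1}\in\mathbb N_0$ and $v=\sum_{l\ge1}v_l2^{-l}$, let $\mathrm{wal}_h(v)=(-1)^{\sum_l h_lv_l}$. Let $\mu(h)$ be the largest $l$ with $h_l=1$, and set $\mu(0)=0$. For $\mathbf h\in\mathbb N_0^k$, the Walsh functions are multiplied and the weights $\mu$ are added over the coordinates. The *Walsh tail* of $f\in L_2$ is
$$T_w(f)=\sum_{\mu(\mathbf h)>w}\hat f(\mathbf h)^2 .$$

Consider a digital net in base 2 with $n=2^m$ points. Under a random digital shift, the estimator of $\int f$ has variance $\sum\hat f(\mathbf h)^2$, summed over the nonzero elements of the dual net (Cambou, Hofert and Lemieux 2017, Appendix). The net has *strength* $w$, that is, it is an $(m-w,m,k)$-net, exactly when all these elements satisfy $\mu(\mathbf h)>w$ (Dick and Pillichshammer 2010, Chapter 7). The Walsh tail measures how much variance this property leaves.

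**Proposition 1 (Walsh tail and variance).** *Let $n\ge2(2k+2)^w$. Choose the generating matrices uniformly at random, conditionally on strength $w$. Then the expected variance of the digitally shifted estimator lies between $T_w(f)/(2n)$ and $2T_w(f)/n$.*

*Proof.* Without conditioning, each $\mathbf h\ne\mathbf 0$ belongs to the dual net with probability $1/n$, and these events are pairwise independent. At most $2^w\binom{k+w}{w}\le n/2$ indices have weight at most $w$. Hence strength $w$ has probability at least $1/2$, also conditionally on a given $\mathbf h$ with $\mu(\mathbf h)>w$ being in the dual net. By Bayes' formula, the conditional probability that this $\mathbf h$ is in the dual net lies in $[1/(2n),2/n]$. ∎

## 3 Archimedean copulas

Let $C(\mathbf u)=\psi(\psi^{-1}(u_1)+\dots+\psi^{-1}(u_d))$ with a completely monotone generator. Then $\psi(t)=\mathbb E[e^{-tV}]$ for a *frailty* $V>0$ with distribution function $F$. If $X_1,\dots,X_d$ are, given $V$, independent and exponential with rate $V$, then $(\psi(X_j))_j\sim C$. For a box $[\mathbf 0,\mathbf z)$ we write $t_j=\psi^{-1}(z_j)$, so that $\psi(X_j)<z_j$ is equivalent to $X_j>t_j$.

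### 3.1 The Marshall–Olkin algorithm

This sampler is $\phi_j=\psi(-\log v_j/F^-(v_0))$, where we take the quantile function $F^-$ to be right-continuous.

**Proposition 2 (Exponent of the Marshall–Olkin algorithm).** *For every $F$ and $d$, this is a $(1/2,5)$-sampler. If $F$ has a continuous positive density on some interval, it is not an $(\alpha,K)$-sampler for any $\alpha>1/2$ and any $K$.*

*Proof.* The section of $A=\phi^{-1}([\mathbf 0,\mathbf z))$ at $v_0$ is the anchored box $\prod_j[0,e^{-t_jF^-(v_0)})$, which decreases in $v_0$. Cut the $v_0$-axis into $m$ equal intervals. Then $A$ lies between two unions of $m$ sets of the form interval $\times$ anchored box, and the volumes of these unions differ by at most $1/m$. With $D=D^*(P_n)$, the error is at most $2mD+1/m$. Take $m=\lceil D^{-1/2}\rceil$.

For the second claim, the slope of $g=e^{-F^-}$ lies between two negative constants on some interval. Cut this interval into $m$ equal parts $J_i$. In each rectangle $J_i\times g(J_i)$ of the $(v_0,v_1)$-plane, move the Lebesgue mass below the graph of $g$ to the part above it. Keep the other coordinates independent and uniform. An anchored box cuts at most two of the rectangles, so the resulting measure has discrepancy $O(m^{-2})$. The mass of $\{\phi_1<\psi(1)\}=\{v_1<g(v_0)\}$ has changed by at least $c/m$. By (2), $\alpha\le1/2$. ∎

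### 3.2 Splitting the frailty

#### 3.2.1 Theoretical background

The square root arises because $m$ intervals resolve $V$ only to accuracy $1/m$. A variable that uses only every $q$th binary digit is resolved by $m$ intervals to accuracy $m^{-q}$. We write $V$ as a sum of $q$ such variables and use the fact that exponential rates add under taking minima.

A *digit law* is the distribution of
$$x+h\sum_{i\ge1}2^{-i}B_i,\qquad x>0,\quad 0\le h\le x,$$
where the $B_i$ are independent Bernoulli variables with arbitrary parameters in $[0,1]$. In particular, point masses on $(0,\infty)$ are digit laws. Suppose that $F=\sum_{\ell\ge1}\pi_\ell F_\ell$ is a countable mixture of digit laws, and fix $q\in\mathbb N$.

**Algorithm 1 (Split Marshall–Olkin algorithm).** The inputs are $v_0$ and $v_{aj}$ for $1\le a\le q$, $0\le j\le d$, so $k=q(d+1)+1$.

1. Choose $\ell$ from $v_0$ by inversion. Let $x$, $h$ and the Bernoulli parameters be those of $F_\ell$.
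2. For each $a$, generate $B_a,B_{a+q},B_{a+2q},\dots$ from $v_{a0}$. To do so, successively split $[0,1)$ into half-open intervals in proportion to the probabilities of the next digit. Set
$$V_a=\frac xq+h\sum_{i\equiv a\ (\mathrm{mod}\ q)}2^{-i}B_i .$$
3. Return
$$U_j=\psi\Bigl(\min_{1\le a\le q}\frac{-\log v_{aj}}{V_a}\Bigr),\qquad j=1,\dots,d.$$

Step 2 borrows the digit interlacing of Dick (2008). Step 3 is a conditional version of the device behind common-shock models and the construction of Liebscher (2008). Each $V_a$ receives its own exponential variables, so that the preimage of a box becomes a Cartesian product once $\ell$ is fixed.

**Theorem 1 (Dimension-free discrepancy bound).** *Let $\alpha\in(0,1)$, $q>\alpha/(1-\alpha)$ and $\sum_\ell\pi_\ell^{1-\alpha}<\infty$. In every dimension $d$, Algorithm 1 is an $(\alpha,K)$-sampler for $C$ with*
$$K=2qM^q\sum_\ell\pi_\ell^{1-\alpha},\qquad M=\sum_{l\ge0}\bigl(q2^{-q(l-1)}\bigr)^{1-\alpha}2^{(l+2)\alpha}<\infty .$$

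*Proof.* For uniform inputs, $V=\sum_aV_a\sim F$. Given $V_1,\dots,V_q$, the $d$ minima are independent and exponential with rate $V$. Hence $\mathbf U\sim C$.

*A cost for sets.* For a subset $S$ of a unit cube, let $\|S\|$ be the infimum of $\sum_i|c_i|$ over all finite representations $\mathbb 1_S=\sum_ic_i\mathbb 1_{[\mathbf 0,\mathbf z_i)}$. Let $\nu$ be a probability measure and $D=D^*(\nu)$. Since $\nu(S)\ge0$,
$$\lambda(S)-\nu(S)\le\min\{\lambda(S),\|S\|D\}\le\lambda(S)^{1-\alpha}\|S\|^\alpha D^\alpha .$$
Define
$$\mathcal N(A)=\inf\sum_i\lambda(S_i)^{1-\alpha}\|S_i\|^\alpha,$$
where the infimum is over countable disjoint families of sets $S_i\subseteq A$ with $\|S_i\|<\infty$ and $\sum_i\lambda(S_i)=\lambda(A)$. Summing the previous inequality for $A$ and for $A^c$ gives

$$|\nu(A)-\lambda(A)|\le\max\{\mathcal N(A),\mathcal N(A^c)\}\,D^\alpha. \tag{3}$$

The cost $\mathcal N$ is countably subadditive over disjoint unions. It is submultiplicative over Cartesian products, because $\|S\times S'\|\le\|S\|\,\|S'\|$. A half-open interval of length $\pi$ has cost at most $2\pi^{1-\alpha}$, and a full cube has cost at most one.

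*One block.* Fix $\ell$ and $a$, and let
$$A_{\ell a}=\{(v_{a0},\dots,v_{ad}):v_{aj}<e^{-t_jV_a}\text{ for }1\le j\le d\}.$$
For $l\ge0$, the first $l$ digits generated from $v_{a0}$ determine at most $2^l$ intervals. Replace all later digits by ones to obtain a set $I_l\subseteq A_{\ell a}$, and by zeros to obtain $O_l\supseteq A_{\ell a}$. The sets $I_l$ increase, the sets $O_l$ decrease, and $\|I_l\|,\|O_l\|\le2^{l+1}$.

The two modified values of $V_a$ are at least $x/q$ and differ by at most $x2^{-ql}$. With $t=\sum_jt_j$, the mean value theorem gives
$$\lambda(O_l\setminus I_l)\le te^{-tx/q}\,x2^{-ql}\le q2^{-ql}.$$
This bound does not depend on $d$ or $\mathbf z$.

Let $I_{-1}$ be empty and $O_{-1}$ the full cube. Up to null sets, the sets $I_l\setminus I_{l-1}$ partition $A_{\ell a}$, and the sets $O_{l-1}\setminus O_l$ partition its complement. Each has volume at most $q2^{-q(l-1)}$ and norm at most $2^{l+2}$. Thus $\mathcal N(A_{\ell a})\le M$ and $\mathcal N(A_{\ell a}^c)\le M$. The series $M\ge1$ converges because $q(1-\alpha)>\alpha$.

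*All blocks.* Let $J_\ell$ be the interval that selects $F_\ell$. The preimage of $[\mathbf 0,\mathbf z)$ is the disjoint union
$$A=\bigcup_\ell J_\ell\times A_{\ell1}\times\dots\times A_{\ell q}.$$
Its complement is the disjoint union, over $\ell$ and $a$, of the sets $J_\ell\times A_{\ell1}\times\dots\times A_{\ell,a-1}\times A_{\ell a}^c\times(\text{full cube})$. Both $A$ and $A^c$ therefore have cost at most $K$, and (3) completes the proof. ∎

#### 3.2.2 Examples

The classical families have the following frailties; see Hofert (2011).

| Family | Parameter | Frailty |
|---|---|---|
| Clayton | $\theta>0$ | gamma with shape $1/\theta$ |
| Gumbel | $\theta>1$ | positive stable with index $1/\theta$ |
| Joe | $\theta>1$ | Sibuya with parameter $1/\theta$ |
| Frank | $\theta>0$ | logarithmic |
| Ali–Mikhail–Haq | $0<\theta<1$ | geometric |

**Proposition 3 (Digit expansions of the classical frailties).** *Each of these frailties is a countable mixture of digit laws whose weights satisfy $\sum_\ell\pi_\ell^\gamma<\infty$ for every $\gamma\in(0,1)$.*

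The proof in the appendix obtains the weights from finite differences of the density. Together with Theorem 1, this gives the main positive result.

**Corollary 1 (Classical Archimedean families).** *Fix a family and a parameter from the table, and let $\alpha\in(0,1)$. There are $q$ and $K$, independent of $d$, such that Algorithm 1 satisfies*
$$D_C^*(\phi(P_n))\le K\,D^*(P_n)^\alpha$$
*for every $d$ and every point set $P_n\subset[0,1)^{q(d+1)+1}$.*

In particular, for fixed $d$ the algorithm maps a Sobol' or Halton sequence to a sequence of copula discrepancy $O(n^{-\alpha}\log^{\alpha k}n)$.

### 3.3 Arbitrary generators and the exponent one

At the price of a polynomial factor in $d$, no regularity of the frailty is needed.

**Proposition 4 (Arbitrary completely monotone generators).** *For every completely monotone generator and all $d$ and $q\in\mathbb N$, there is a sampler with $k=d+1$ such that every point set with $D=D^*(P_n)$ satisfies*
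$$D_C^*(\phi(P_n))\le c\,(2d)^{q+1}D^{q/(q+1)}\log(2d/D).$$
*The constant $c$ is absolute.*

The range $\alpha<1$ in Corollary 1 cannot be enlarged, even for $d=2$.

**Proposition 5 (Exponent one).** *An Archimedean copula with a completely monotone generator has a $(1,K)$-sampler for some $K$ and $k$ if and only if its frailty has finite support.*

Both proofs are in the appendix.

## 4 Elliptical copulas

Let $\mathbf a_1,\dots,\mathbf a_d$ be independent and uniform on the unit sphere of $\mathbb R^p$, and let $\varrho\in(0,1]$. Given these loadings, consider the factor model

$$Z_j=\sqrt\varrho\,\mathbf a_j^\top\mathbf G+\sqrt{1-\varrho}\,\varepsilon_j,\qquad(\mathbf G,\boldsymbol\varepsilon)\sim\mathrm N(\mathbf 0,I_{p+d}), \tag{4}$$

and let $\Sigma$ be its correlation matrix. For $p=d+1$ and $\varrho=1$, the matrix $\Sigma$ is uniformly distributed on the set of all $d\times d$ correlation matrices. Indeed, for $\varrho=1$ and $p\ge d$ its density is proportional to $(\det\Sigma)^{(p-d-1)/2}$ (Muirhead 1982, Section 5.1).

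### 4.1 Walsh tails of arbitrary samplers

We test a sampler on the indicators of marginal events. Put
$$\tau_\phi(w,u)=\frac1d\sum_{j=1}^dT_w(\mathbb 1\{\phi_j<u\}),\qquad\tau_\phi(w)=\int_0^1\tau_\phi(w,u)\,du .$$
For the independence copula and the identity map, $\tau_\phi(w)\le2^{-w}$.

**Theorem 2 (Lower bounds for all samplers).** *In each case below, the following holds with probability tending to one over the loadings as $p\to\infty$. The stated bound is valid for every $k$, every sampler $\phi$ of the stated copula with matrix $\Sigma$, and every integer $w\ge2$ in the stated range.*

1. *Gauss copula, $d\ge c_0p$ and $1-\varrho\le c/p$:*
$$\tau_\phi(w)\ge c\,w^{-1/2}\qquad\text{for }w\le p.$$
*If $\varrho=1$, then moreover $\tau_\phi(w)\ge c\,w^{-1/2}e^{-24w/p}$ for all $w$.*

2. *Gauss copula with a uniformly distributed correlation matrix ($p=d+1$, $\varrho=1$):*
$$\tau_\phi(w)\ge c\,w^{-4}\qquad\text{for }w\le c\sqrt d/\log d.$$

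3. *Gauss copula or $t$ copula with any degrees of freedom, $\varrho\in(0,1]$ fixed and $d\ge p^2\log p$:*
$$\tau_\phi(w,1/2)\ge\frac{c}{w\log w}\qquad\text{for }w\le c\sqrt{p/\log p}.$$

*The constants are absolute, except in case 3, where they depend on $\varrho$.*

In case 3 with $\varrho<1$, all eigenvalues of $\Sigma$ are at least $1-\varrho$. The obstruction therefore does not require eigenvalues near zero.

Case 1 is sharp for $w\le p$, and it is attained by the CDM. For a Gauss copula, the CDM is $\Phi(L\Phi^{-1}(\mathbf W))$, where $L$ is a Cholesky factor of $\Sigma$.

**Proposition 6 (Walsh tail of the CDM).** *For every Gauss copula, the CDM satisfies $\tau_\phi(w)\le c\,w^{-1/2}$ for all $w\ge1$, with an absolute constant $c$.*

These bounds have a direct meaning for variances. Averaged over $j$ and $u$, Monte Carlo estimates $\mathbb P(U_j<u)$ with variance $1/(6n)$. In case 1, for $w\le p$, the nets of Proposition 1 reduce this variance on average by a factor of order $\sqrt w\le\sqrt{\log_2n}$ when the CDM is used. No other sampler improves on this by more than a constant factor.

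The proof of Theorem 2 rests on a perturbation of the input. Fix $\delta\in(0,1)$. Independently for each coordinate of $\mathbf W$, keep the first $L_i$ binary digits and resample the others, where $\mathbb P(L_i\ge l)=(1-\delta)^l$. Call the result $\mathbf W'$, and mark by a prime any quantity evaluated at $\mathbf W'$.

The operator $Q_\delta f=\mathbb E[f'\mid\mathbf W]$ multiplies $\hat f(\mathbf h)$ by $(1-\delta)^{\mu(\mathbf h)}$. For an indicator $f$, we thus have $\mathbb E[f(1-f')]=\sum_{\mathbf h}(1-(1-\delta)^{\mu(\mathbf h)})\hat f(\mathbf h)^2$, and so

$$(1-e^{-\delta w})\,T_w(f)\le\mathbb E[f(1-f')]\le\delta w\,\mathbb E[f]+T_w(f). \tag{5}$$

**Lemma 1 (Every normal generator is sensitive).** *Let $\mathbf G=\mathbf G(\mathbf W)\sim\mathrm N(\mathbf 0,I_p)$ be any measurable function of $\mathbf W$, and put $s=p\delta$. With probability at least $0.95$,*
$$\|\mathbf G-\mathbf G'\|^2\ge s\,e^{-1-12/s}.$$
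*For $s\ge36$, the right-hand side is at least $s/4$.*

*Proof.* Let $r=2-\delta$, and let $|\mathbf h|$ be the number of nonzero binary digits of $\mathbf h$. The hypercontractive inequality (Bonami 1970; O'Donnell 2014, Chapter 9) states that $\sum_{\mathbf h}(1-\delta)^{|\mathbf h|}\hat f(\mathbf h)^2\le\|f\|_r^2$. Since $\mu(\mathbf h)\ge|\mathbf h|$, it follows that $\mathbb E[ff']\le\|f\|_r^2$.

Apply this to $f_{\mathbf y}=\exp(-\beta\|\mathbf G-\mathbf y\|^2/2)$ with $\beta>0$, and integrate over $\mathbf y\in\mathbb R^p$. Gaussian integration gives
$$\int f_{\mathbf y}f_{\mathbf y}'\,d\mathbf y=(\pi/\beta)^{p/2}e^{-\beta\|\mathbf G-\mathbf G'\|^2/4},\qquad\int\|f_{\mathbf y}\|_r^2\,d\mathbf y=(\pi/\beta)^{p/2}(1+r\beta)^{p/2-p/r}.$$
Because $r\ge1$ and $1/r-1/2\ge\delta/4$,
$$\mathbb E\bigl[e^{-\beta\|\mathbf G-\mathbf G'\|^2/4}\bigr]\le(1+\beta)^{-s/4}.$$
Take $1+\beta=e^{1+12/s}$. Markov's inequality gives $\mathbb P(\|\mathbf G-\mathbf G'\|^2\le s/\beta)\le e^{-3}<0.05$, and $s/\beta\ge se^{-1-12/s}$. ∎

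The idea of combining hypercontractivity with noise sensitivity to obtain a sampling lower bound is due to Lovett and Viola (2012), who applied it to error-correcting codes and Boolean circuits. For Theorem 2, it remains to show that the movement of $\mathbf G$ is visible in many margins. This is done in the appendix.

### 4.2 Consequences for the copula discrepancy

The next result links the two questions from the introduction.

**Proposition 7 (A discrepancy bound forces Walsh decay).** *Let $\phi$ be an $(\alpha,K)$-sampler with $k$ inputs, let $f=\mathbb 1_{[\mathbf 0,\mathbf z)}\circ\phi$, and put $L=\lceil\log_2(4k)\rceil$. For every $w\in\mathbb N$,*

$$T_w(f)\le4K\,2^{-8^{-1/\alpha}w/L} \tag{6}$$

*and, with a constant $c_k$ depending only on $k$,*

$$T_w(f)\le c_kK(w+1)^k2^{-\alpha w}. \tag{7}$$

**Theorem 3 (Curse of dimensionality).** *Let $w^*$ equal $p$, $\sqrt d/\log d$ and $\sqrt{p/\log p}$ in cases 1, 2 and 3 of Theorem 2, respectively. With probability tending to one as $p\to\infty$, every $(\alpha,K)$-sampler with $k$ inputs satisfies*
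$$K\ge c\,d^{-2}\exp\Bigl(\frac{c\,8^{-1/\alpha}\,w^*}{\log(4k)}\Bigr),$$
*where $c$ is absolute in cases 1 and 2 and depends on $\varrho$ in case 3. In case 1 with $\varrho=1$, one also has $\alpha\le35/p$, whatever $K$ and $k$ are.*

*Proof.* Up to a null set, a marginal event is the preimage of an anchored box. For the first claim, compare (6) with Theorem 2 at the largest admissible $w$. There each lower bound is at least $cd^{-2}$. For the second claim, let $w\to\infty$ in (7) and in case 1. This gives $\alpha\log2\le24/p$. ∎

Thus, for fixed $\alpha>0$, the quantities $K$ and $k$ cannot both be polynomial in $d$ once $p$ grows like a positive power of $d$. Taking $p=\lfloor d/c_0\rfloor$ in case 1 shows that $K$ must be exponential in $d/\log(4k)$. If in addition $\varrho=1$, then $\alpha=O(1/d)$, so no sampler improves on the order of the Hlawka–Mück exponent.

### 4.3 Words of caution

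The lower bounds describe what can be guaranteed from the quality of the input alone. They do not exclude a sampler tailored to one point set or one integrand, or a point set constructed directly for $C$. They concern indicator functions, and smoother integrands can behave better (Hoyt and Owen 2020). They also say nothing about elliptical copulas with a bounded number of factors, such as the exchangeable $t$ copulas in the experiments of Cambou, Hofert and Lemieux (2017).

On the positive side, the constant in Theorem 1 grows quickly as $\alpha\to1$. Moreover, the attainable input discrepancy $D^*(P_n)$ still depends on $k$. We make no claim about numerical performance at small sample sizes.

## 5 Conclusion and discussion

Whether low discrepancy can be transferred to a copula in high dimensions depends on the dependence structure. For Archimedean copulas with completely monotone generators, it can be transferred with any exponent below one and a constant polynomial in $d$. For the classical families, the constant is independent of $d$. For most Gauss copulas, and for Gauss and $t$ models with polynomially many factors and random loadings as in Theorem 2, no fixed exponent is attainable with a polynomial constant and polynomially many inputs. Only measurability is assumed, so this applies to every exact stochastic representation and every exact learned transport map.

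Two questions remain open. We do not know whether Corollary 1 extends to all completely monotone generators with $k=O(d)$. It would also be useful to characterize the correlation matrices that admit samplers with fixed $\alpha$ and polynomial $K$ and $k$, starting with those of Markov models.

## Appendix

### Proofs for Archimedean copulas

**Proof of Proposition 3.** The logarithmic and geometric laws have geometrically decaying probabilities, so point masses suffice. In the other cases, let $f$ be the density of $F$ with respect to Lebesgue measure or counting measure on $\mathbb N$.

Call $I=[x,x+h)$ with $0<h\le x$ *regular* if $f$ agrees on $I$ with a function that is holomorphic on $|z-x|<6h$ and bounded there in modulus by $2f(x)$. In the discrete case we also require $x\in\mathbb N$ and $h=2^m$, and we use only the digits $1,\dots,m$.

*Step 1: regular intervals.* Put $g(y)=f(x+hy)/f(x)$. Cauchy's estimate gives $|g^{(s)}|\le2\,s!\,5^{-s}$ on $[0,1]$. Let $\Delta_i$ be the forward difference with step $2^{-i}$, and set $c_S=(\prod_{i\in S}\Delta_i)g(0)$ for finite sets $S$ of digits. Then $c_\emptyset=1$ and, for $|S|=s$,
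$$|c_S|\le2\,s!\,5^{-s}\prod_{i\in S}2^{-i}.$$
Since $\sum_{|S|=s}\prod_{i\in S}2^{-i}\le1/s!$, we have $\sum_{S\ne\emptyset}|c_S|\le1/2$.

Write $b_S=\prod_{i\in S}b_i$ for binary digits $b_i$. The identity
$$g\Bigl(\sum_i2^{-i}b_i\Bigr)=\sum_Sc_Sb_S$$
holds for finitely many nonzero digits by expanding $\prod_{i:b_i=1}(1+\Delta_i)$, and in general by continuity. In particular, the left-hand side is at least $1/2$. We rewrite the right-hand side as
$$\Bigl(1-\sum_{c_S<0}|c_S|\Bigr)+\sum_{S\ne\emptyset,\ c_S>0}c_Sb_S+\sum_{c_S<0}|c_S|(1-b_S).$$
All coefficients are now nonnegative. Splitting according to the first zero digit in $S$ writes $1-b_S$ as a sum of $|S|$ indicators, each of which fixes finitely many digits.

The conditional law of $V$ on $I$ has density proportional to $g$ with respect to fair independent digits. Fixing finitely many fair digits gives a digit law. So this conditional law is a mixture of digit laws, in which each nonempty $S$ contributes at most $|S|$ weights of size at most $2|c_S|$. The $\gamma$th powers of the weights sum to at most
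$$1+\sum_{s\ge1}s\,(4\,s!)^\gamma\,\frac{(2^\gamma-1)^{-s}}{s!}<\infty,$$
a bound that does not depend on $I$.

*Step 2: covering the support.* It now suffices to cut each interval $[2^l,2^{l+1})$ into $m_l$ regular intervals so that
$$\sum_lm_l\,\mathbb P(2^l\le V<2^{l+1})^\gamma<\infty\qquad\text{for all }\gamma\in(0,1).$$
In the discrete case only $l\ge0$ occurs, and finitely many of these intervals may be treated by point masses. Put $a=1/\theta$. The constants below depend on $\theta$.

*Gamma.* Here $f(z)\propto z^{a-1}e^{-z}$, so $|f(z)|\le2f(x)$ for $|z-x|\le c\min\{x,1\}$. Thus $m_l=O(1+2^l)$. The probabilities are $O(2^{al})$ for $l<0$ and $O(\exp(-2^{l-1}))$ for $l\ge0$.

*Sibuya.* Here $f(z)\propto\Gamma(z-a)/\Gamma(z+1)$, and this ratio is asymptotic to $z^{-1-a}$ uniformly in a sector around the positive axis. For large $l$, we can take $m_l$ to be a fixed power of two. The probabilities are $O(2^{-al})$.

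*Stable.* The series for the stable density (Feller 1971, Section XVII.6) gives $f(z)=z^{-1-a}H(z^{-a})$, where $H$ is entire and positive on $[0,1]$. For $l\ge0$, we therefore have $m_l=O(1)$ and probabilities $O(2^{-al})$.

For $l<0$, put $b=a/(1-a)$. By Kanter (1975), $F(x)=\int_0^1e^{-A(u)x^{-b}}du$ for a function $A$ with $\inf A>0$. Hence
$$f(z)=bz^{-b-1}\chi(z^{-b}),\qquad\chi(\zeta)=\int_0^1A(u)e^{-A(u)\zeta}\,du .$$
The function $\chi$ is holomorphic for $\operatorname{Re}\zeta>0$ and satisfies $|\chi(\zeta)|\le\chi(\operatorname{Re}\zeta)$. On the positive axis it is decreasing and log-convex, so $\log\chi$ is Lipschitz on $[1/2,\infty)$. It follows that $|f(z)|\le2f(x)$ for $x\le1$ and $|z-x|\le cx^{1+b}$. Thus $m_l=O(2^{b|l|})$, while the probabilities are at most $\exp(-c2^{b|l|})$.

In each case the required series converges. ∎

**Proof of Proposition 4.** We use uniformization to write the law of $\mathbf X$ as a multivariate Erlang mixture, a class of models studied by Lee and Lin (2012).

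Put $\Delta=(2d)^{-q-1}$. Round $V$ up to the nearest integer power $\Lambda$ of $1+\Delta$, and let $y=1-V/\Lambda\le\Delta$. Given $V$, let $N_1,\dots,N_d$ be independent with $\mathbb P(N_j=i)=(1-y)y^i$ for $i\ge0$. Given $V$, a gamma variable with shape $1+N_j$ and rate $\Lambda$ is exponential with rate $V$.

Generate the discrete pair $(\mathbf N,\Lambda)$ from $v_0$ as follows. Assign a half-open interval to each value of $\mathbf N$, in increasing order of $|\mathbf N|=\sum_jN_j$. Within that interval, generate $\Lambda$ by right-continuous inversion of its conditional law. Let $\bar G_m$ be the survival function of the gamma law with shape $m$ and rate one, and return
$$\phi_j=\psi\bigl(\bar G_{1+N_j}^{-1}(v_j)/\Lambda\bigr),$$
read as zero if $\Lambda=0$. This is a sampler for $C$. The section of $\phi^{-1}([\mathbf 0,\mathbf z))$ at $v_0$ is the anchored box $\prod_j[0,\bar G_{1+N_j}(\Lambda t_j))$, which decreases in $\Lambda$.

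Choose $L\in\mathbb N_0$ with $(2d)^L\le D^{-1/(q+1)}<(2d)^{L+1}$. Since $\mathbb P(|\mathbf N|=i)\le(d\Delta)^i$,
$$\mathbb P(|\mathbf N|>L)\le(2d)^{-q(L+1)}\le D^{q/(q+1)}.$$
This event corresponds to a single terminal interval, so it contributes at most $D^{q/(q+1)}+D$ to the error.

At most $(2d)^L$ values of $\mathbf N$ remain. Fix one of them. We may assume $t=\sum_jt_j>0$. The volume of the section lies between $e^{-\Lambda t}$ and
$$\bar G_{1+L}(\Lambda t/d)\le2^{L+1}e^{-\Lambda t/(2d)}.$$
For $\Lambda t\le D$, the sections contain a common anchored box of volume at least $1-D$. For $\Lambda t\ge2d\log(2^{L+1}/D)$, they lie in a common anchored box of volume at most $D$. Each of these two ranges contributes at most $3D$.

Since $2^L\le1/D$, there are at most $c\Delta^{-1}\log(2d/D)$ values of $\Lambda$ between the two ranges. Each contributes at most $2D$. Multiplying by $(2d)^L\le D^{-1/(q+1)}$ gives the claim. ∎

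**Proof of Proposition 5.** If $F$ consists of $m$ atoms, the Marshall–Olkin algorithm is a $(1,2m)$-sampler. Conversely, let $\phi$ be a $(1,K)$-sampler, and let $f=\mathbb 1_{[\mathbf 0,\mathbf z)}\circ\phi$.

For bounded $g$, put $G(\mathbf y)=\int_{[\mathbf 0,\mathbf y)}g$. If $\int g=0$, then (2) applied to the density $1+\epsilon g$ with small $\epsilon$ gives $|\int fg|\le K\|G\|_\infty$. Subtracting the mean gives $|\int fg|\le3K\|G\|_\infty$ in general. By the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma$ of total variation at most $3K$ such that $f(\mathbf v)=\sigma((\mathbf v,\mathbf 1])$ almost everywhere.

The right-hand side is right-continuous, so it takes values in $\{0,1\}$ everywhere. Hence $\sigma$ gives integer mass to every box $(\mathbf a,\mathbf b]$. At each dyadic level, the masses of the cubes are therefore integers whose absolute values sum to at most $3K$. Passing to a weak limit shows that, on $(0,1]^k$, the measure $\sigma$ is a sum of at most $3K$ signed unit masses. Thus, almost everywhere,
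$$f=\sum_{m\le3K}\epsilon_m\mathbb 1_{[\mathbf 0,\mathbf y_m)},\qquad\epsilon_m\in\{0,\pm1\}.$$

Apply this to $\{\phi_1<\psi(s)\}$ and $\{\phi_2<\psi(t)\}$ for $s,t\in\mathbb N$, and integrate the product:
$$\psi(s+t)=\sum_{m,m'}\epsilon_m(s)\,\tilde\epsilon_{m'}(t)\prod_{i=1}^k\min\{y_{mi}(s),\tilde y_{m'i}(t)\}.$$
Color each pair $(s,t)$ by the outcomes of the finitely many comparisons in these minima. By the bipartite Ramsey theorem, there is a monochromatic $N\times N$ subgrid for every $N$. On it, each summand is a function of $s$ times a function of $t$. The matrix $(\psi(s_a+t_b))_{a,b}$ therefore has rank at most $9K^2$.

On the other hand, the basic composition formula gives
$$\det(\psi(s_a+t_b))=\int_{x_1<\dots<x_N}\det(e^{-s_ax_i})\det(e^{-t_bx_i})\,dF(x_1)\cdots dF(x_N).$$
For increasingly ordered $s_a$ and $t_b$, the integrand is strictly positive, by the strict total positivity of the exponential kernel (Karlin 1968). If $F$ has infinite support, the determinant is positive for every $N$. This is a contradiction. ∎

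### Proofs for elliptical copulas

Let $J$ be uniform on $\{1,\dots,d\}$ and independent of everything else, and write $\mathbf U=\phi(\mathbf W)$.

**Lemma 2 (From movement to Walsh tails).** *For every $\eta>0$,*
$$\tau_\phi(w)\ge\frac\eta4\bigl(\mathbb P(|U_J-U_J'|\ge\eta)-\delta w\bigr).$$

*Proof.* Fix $j$ and $y\in[0,\eta)$. Put $u_b=y+b\eta$ and $f_b=\mathbb 1\{u_b\le U_j<u_{b+1}\}$ for $b\in\mathbb Z$. By (5),
$$\mathbb P(|U_j-U_j'|\ge\eta)\le\sum_b\mathbb E[f_b(1-f_b')]\le\delta w+\sum_bT_w(f_b)\le\delta w+4\sum_bT_w(\mathbb 1\{U_j<u_b\}).$$
Terms with $u_b\notin(0,1)$ vanish. Average over $y$ and $j$. ∎

**Proof of Theorem 2.** In cases 1 and 3, we add one input so that $(\mathbf G,\boldsymbol\varepsilon)$ in (4) becomes a measurable function of $\mathbf W$. This is possible by the transfer theorem (Kallenberg 2002, Theorem 6.10), and it does not change the Walsh tails of $\phi$.

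In case 1 we arrange that $U_j=\Phi(Z_j)$. In case 3 we only arrange that $\operatorname{sign}(U_j-1/2)=\operatorname{sign}Z_j$ for all $j$. The sign vector has the same law for the Gauss copula and all $t$ copulas with matrix $\Sigma$, so this covers both.

For $p\ge3$ and a unit vector $\mathbf y$, the variable $\sqrt p\,\mathbf a_1^\top\mathbf y$ has density at most $(2\pi)^{-1/2}$. It exceeds $b\ge0$ with probability at most $e^{-b^2/2}$.

**Case 1.** Each slab $\{\mathbf a:\sqrt p\,|\mathbf a^\top\mathbf y|\le1/4\}$ has probability at most $0.2$. By the Vapnik–Chervonenkis bound for half-spaces (Vershynin 2018, Section 8.3), the largest deviation of the empirical frequencies of these slabs has expectation at most $c\sqrt{p/d}$. Take $c_0$ large and apply the bounded differences inequality. With probability tending to one, every unit vector $\mathbf y$ then satisfies $\sqrt p\,|\mathbf a_j^\top\mathbf y|>1/4$ for at least half of the indices $j$. Fix such loadings.

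Put $\delta=1/(4w)$ and $\eta_w=w^{-1/2}e^{-24w/p}$, and assume that $\sqrt{1-\varrho}\le\eta_w/500$. This assumption holds for all $w$ if $\varrho=1$. It holds for $w\le p$ if $1-\varrho\le c/p$ with $c$ small.

By Lemma 1, $\|\mathbf G-\mathbf G'\|\ge0.3\sqrt p\,\eta_w$ with probability at least $0.95$. Hence $|\mathbf a_J^\top(\mathbf G-\mathbf G')|\ge0.075\,\eta_w$ with probability at least $0.475$. The four variables $\varepsilon_J,\varepsilon_J',Z_J,Z_J'$ all lie in $[-3,3]$ except with probability less than $0.02$. So, with probability at least $0.45$,
$$|Z_J-Z_J'|\ge\eta_w/20\qquad\text{and}\qquad|U_J-U_J'|\ge\Phi'(3)\,\eta_w/20.$$
Since $\delta w=1/4$, Lemma 2 gives $\tau_\phi(w)\ge c\,\eta_w$. This proves both assertions.

**Case 2.** Let the $\mathbf a_j$ be the normalized rows of a $d\times(d+1)$ standard normal matrix $\mathcal G$, and put $S=\mathcal G\mathcal G^\top/d$. Then $X_j=\sqrt{S_{jj}}\,\Phi^{-1}(U_j)$ defines a vector $\mathbf X\sim\mathrm N(\mathbf 0,S)$. Let $\Pi_m$ project onto the eigenvectors of the $m$ smallest eigenvalues of $S$. Its range is a uniformly distributed subspace. We use two standard facts, valid for $\sqrt d\le m\le d/4$ and large $d$.

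- Except with probability $O(e^{-cm^2})$, the $m$th smallest eigenvalue of $S$ lies between two positive absolute multiples of $(m/d)^2$. This is Theorem 1.2 of Szarek (1991), combined with interlacing for the additional column.
- Except with probability $O(e^{-cm})$, we have $\|\Pi_m\mathbf x\|^2\ge\frac m{4d}\|\mathbf x\|^2$ for all $\mathbf x$ with at most $c_1m/\log(ed/m)$ nonzero entries. This is the restricted isometry property of a random projection (Baraniuk et al. 2008, Theorem 5.2).

With probability tending to one, both facts hold for all these $m$, and $\max_jS_{jj}\le4$. Fix such a matrix. In particular, its $\lfloor d/2\rfloor$ largest eigenvalues are bounded below by an absolute constant.

For $m$ in this range, put
$$\sigma=m/d,\qquad\gamma=c_1\sigma/\log(e/\sigma),\qquad\delta=c_2\sigma^2,$$
where $c_2$ is a large constant, and suppose that $\delta<1$. Since $m\ge\sqrt d$, we have $\delta\lfloor d/2\rfloor\ge36$.

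Let $\mathbf x=\mathbf X-\mathbf X'$. Apply Lemma 1 to the $\lfloor d/2\rfloor$ leading standardized principal components of $\mathbf X$. Also apply Markov's inequality to $\mathbb E\|\Pi_m\mathbf x\|^2\le4\operatorname{tr}(\Pi_mS)\le cm\sigma^2$. With probability at least $0.9$, we obtain

$$\|\mathbf x\|^2\ge c_3c_2\sigma^2d\qquad\text{and}\qquad\|\Pi_m\mathbf x\|\le c_4\sigma^{3/2}\sqrt d, \tag{8}$$

where $c_3$ and $c_4$ do not depend on $c_2$.

On this event, more than $\gamma d$ entries of $\mathbf x$ exceed $\sigma^{3/2}$ in absolute value. Suppose not. Then $\mathbf x=\mathbf x_0+\mathbf x_1$, where $\mathbf x_0$ has at most $\gamma d$ nonzero entries and $\|\mathbf x_1\|\le\sigma^{3/2}\sqrt d$. It follows that
$$\|\mathbf x\|\le2\sigma^{-1/2}\|\Pi_m\mathbf x_0\|+\|\mathbf x_1\|\le(2c_4+3)\,\sigma\sqrt d,$$
which contradicts (8) once $c_2$ is large.

Consequently $|\Phi^{-1}(U_J)-\Phi^{-1}(U_J')|\ge\sigma^{3/2}/2$ with probability at least $0.9\gamma$. Both $U_J$ and $U_J'$ lie in $[\gamma/10,1-\gamma/10]$ except with probability at most $0.4\gamma$. Since $\Phi'(\Phi^{-1}(u))\ge\min\{u,1-u\}/2$, we get
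$$\mathbb P\bigl(|U_J-U_J'|\ge\gamma\sigma^{3/2}/40\bigr)\ge\gamma/2 .$$
By Lemma 2, $\tau_\phi(w)\ge\gamma^2\sigma^{3/2}/640$ whenever $\delta w\le\gamma/4$.

Given $w\ge2$, take $m=\lceil c_5d/(w\log w)\rceil$ with $c_5$ small. For $w\le c\sqrt d/\log d$ with $c$ small enough and $d$ large, this choice gives $\sqrt d\le m\le d/4$, $\delta<1$ and $\delta w\le\gamma/4$. The resulting lower bound is at least a constant times $w^{-7/2}(\log w)^{-11/2}$, and hence at least $cw^{-4}$.

**Case 3.** Put
$$Y_j=\operatorname{sign}Z_j,\qquad R=\|\mathbf G\|,\qquad\boldsymbol\Theta=\mathbf G/R,\qquad\mathbf S=\frac{\sqrt p}d\sum_{j=1}^dY_j\mathbf a_j.$$
We show that $\mathbf S$ recovers the direction $\boldsymbol\Theta$, and that $\mathbf S$ can only move if many signs change.

First treat the loadings as random in (4). Given $\mathbf G$, the vectors $\sqrt p\,Y_j\mathbf a_j$ are independent, have norm $\sqrt p$, and have mean $\kappa(R)\boldsymbol\Theta$. Here, with $\xi=\sqrt p\,|a_{11}|$,
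$$\kappa(r)=\mathbb E\bigl[\xi\,\mathbb 1\{\sqrt{1-\varrho}\,|\varepsilon_1|<\sqrt\varrho\,r\xi/\sqrt p\}\bigr].$$
Thus $\mathbb E\|\mathbf S-\kappa(R)\boldsymbol\Theta\|^2\le p/d$. Since $\mathbb P(\xi\ge1/4)\ge3/4$, there is $\kappa_0=\kappa_0(\varrho)>0$ with $\kappa(r)\ge\kappa_0$ for $r\ge\sqrt p/2$.

Next consider the functions $\mathbf a\mapsto(\sqrt p\,\mathbf a^\top\mathbf y-b)_+$ for $\|\mathbf y\|=1$ and $0\le b\le\sqrt p$. Their means are at most $2e^{-b^2/2}$. By symmetrization and the contraction principle (Vershynin 2018, Chapter 6), the largest upward deviation of their empirical means has expectation at most $4\sqrt{p/d}$.

As $d\ge p^2\log p$, Markov's inequality shows that, with probability tending to one, the loadings satisfy

$$\mathbb E\bigl[\|\mathbf S-\kappa(R)\boldsymbol\Theta\|^2\bigm|\mathbf a_1,\dots,\mathbf a_d\bigr]\le\frac1p \tag{9}$$

and

$$\frac1d\sum_j\bigl(\sqrt p\,|\mathbf a_j^\top\mathbf y|-b\bigr)_+\le4e^{-b^2/2}+\frac2{\sqrt p}\qquad\text{for all }\|\mathbf y\|=1,\ b\ge0. \tag{10}$$

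Fix such loadings, and let $p\delta\ge512$. We have $\mathbb E(R-\sqrt p)^2\le2$. Together with Lemma 1, this shows that with probability at least $0.7$,
$$|R-\sqrt p|\le4,\qquad|R'-\sqrt p|\le4,\qquad\|\mathbf G-\mathbf G'\|^2\ge p\delta/4 .$$
For $r,r'\ge0$, we have the identity $\|r\boldsymbol\Theta-r'\boldsymbol\Theta'\|^2=(r-r')^2+rr'\|\boldsymbol\Theta-\boldsymbol\Theta'\|^2$. On the above event, it first gives $\|\boldsymbol\Theta-\boldsymbol\Theta'\|^2\ge\delta/32$. Applied again, it gives $\|\kappa(R)\boldsymbol\Theta-\kappa(R')\boldsymbol\Theta'\|^2\ge\kappa_0^2\delta/32$. By (9),
$$\mathbb E\|\mathbf S-\mathbf S'\|\ge c\sqrt\delta-2/\sqrt p .$$

Let $\Gamma$ be the fraction of indices with $Y_j\ne Y_j'$. Taking $\mathbf y$ in the direction of $\mathbf S-\mathbf S'$ in (10) gives
$$\|\mathbf S-\mathbf S'\|\le2b\Gamma+8e^{-b^2/2}+4/\sqrt p .$$
Choose $b=c_1\sqrt{\log(2/\delta)}$ with $c_1$ large. For $c_2/p\le\delta<1$ with $c_2$ large, the last two displays and (5) imply
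$$c\sqrt{\delta/\log(2/\delta)}\le\mathbb E[\Gamma]\le2\delta w+2\tau_\phi(w,1/2).$$

Finally, take $\delta=c_3/(w^2\log w)$. The left-hand side is at least
$$\frac{c}{w\log w}\sqrt{\frac{c_3}{3+2\log(2/c_3)}},$$
which exceeds $4\delta w$ for small $c_3$. Hence $\tau_\phi(w,1/2)\ge\delta w=c_3/(w\log w)$. The condition $\delta\ge c_2/p$ holds for $w\le c\sqrt{p/\log p}$. ∎

In the last two proofs, $E_l$ denotes averaging over the dyadic intervals of length $2^{-l}$, and $E_{-1}=0$. Then $E_l-E_{l-1}$ projects onto the univariate Walsh functions of weight $l$.

**Proof of Proposition 6.** On $[i2^{-l},(i+1)2^{-l})\subset(0,1/2]$, the oscillation of $\Phi^{-1}$ is at most $c/i$, and the upper half is symmetric. On the two end intervals, its conditional variance is at most one. Thus $\|\Phi^{-1}-E_l\Phi^{-1}\|_2^2\le c2^{-l}$, and
$$\mathbb E\bigl(\Phi^{-1}(W_1)-\Phi^{-1}(W_1')\bigr)^2=2\sum_{l\ge0}\mathbb P(L_1=l)\,\|\Phi^{-1}-E_l\Phi^{-1}\|_2^2\le c\delta .$$
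These differences are independent and centered across the inputs, and the rows of the Cholesky factor have norm one. Hence $\mathbb E|U_j-U_j'|\le c\sqrt\delta$. Integrating the lower bound in (5) over $u$ and averaging over $j$ gives
$$2(1-e^{-\delta w})\,\tau_\phi(w)\le\mathbb E|U_J-U_J'|\le c\sqrt\delta.$$
Take $\delta=1/(2w)$. ∎

**Proof of Proposition 7.** For $l\ge1$, the function $(E_l-E_{l-1})\mathbb 1_{[0,y)}$ is bounded by $1/2$ and is supported on one interval of length $2^{1-l}$. Its $L_1$-norm is therefore at most $2^{-l}$, and its squared $L_2$-norm is at most $2^{-l-1}$. These squared norms sum to $y(1-y)$. Since $L\ge2$ and $2^L\ge4k$,
$$\sum_h2^{\mu(h)/L}\,\widehat{\mathbb 1_{[0,y)}}(h)^2\le y^2+2y(1-y)+\sum_{l>L}2^{l/L-l-1}\le1+\frac1k .$$
Multiplying over the coordinates shows that every anchored box $B\subseteq[0,1)^k$ satisfies

$$\sum_{\mathbf h}2^{\mu(\mathbf h)/L}\,\widehat{\mathbb 1_B}(\mathbf h)^2\le e. \tag{11}$$

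To prove (6), let $r=\lfloor8^{-1/\alpha}w/L\rfloor$. The bound is trivial if $r=0$. Otherwise put $H=(I-Q_{1/w})^r$. Then $|Hf|\le2^r$ and $\int Hf=0$, so $1+2^{-r}Hf$ is the density of a probability measure $\nu$.

The Walsh multiplier of $H$ is nonnegative and at most $(\mu(\mathbf h)/w)^r$. By (11) and the Cauchy–Schwarz inequality,
$$D^*(\nu)\le2^{-r}\sup_B\|H\mathbb 1_B\|_2\le2^{-r}\sqrt e\,\sup_{x\ge0}(x/w)^r2^{-x/(2L)}\le\sqrt e\,(rL/w)^r .$$
For $\mu(\mathbf h)>w$, the multiplier is at least $2^{-r}$. Hence
$$\int f\,d\nu-\int f\,d\lambda=2^{-r}\langle Hf,f\rangle\ge4^{-r}T_w(f).$$
Now (2) gives $4^{-r}T_w(f)\le\sqrt e\,K8^{-r}$, which implies (6).

To prove (7), let $\Delta_{\mathbf l}=\bigotimes_i(E_{l_i}-E_{l_i-1})$ and $g=\sum_{|\mathbf l|>w}\Delta_{\mathbf l}f$, where $|\mathbf l|=\sum_il_i$. Since $\|\Delta_{\mathbf l}f\|_\infty\le1$ and $g=f-\sum_{|\mathbf l|\le w}\Delta_{\mathbf l}f$, we have $|g|\le M_w:=2(w+1)^k$. Also $\int g=0$. The probability measure $\nu$ with density $1+g/M_w$ satisfies
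$$D^*(\nu)\le\frac1{M_w}\sup_B\sum_{|\mathbf l|>w}\|\Delta_{\mathbf l}\mathbb 1_B\|_1\le\frac1{M_w}\sum_{|\mathbf l|>w}2^{-|\mathbf l|}\le c_k2^{-w}.$$
On the other hand, $\int f\,d\nu-\int f\,d\lambda=T_w(f)/M_w$. Applying (2) gives (7). ∎
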